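\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newcommand{\id}{\mathrm{Id}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A short proof of convergence for the Loris--Verhoeven algorithm for sparse and constrained recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Loris and Verhoeven on the convergence of their explicit algorithm for $\ell_1$-penalized least squares under linear constraints. Adding three inner products, one for each variable, shows that a step of the algorithm moves any point that is not a solution strictly closer to every solution, in a suitable norm. Convergence follows by compactness. The proof covers the full range of parameters of the original theorem. With no extra work it weakens the condition on the data and constraint matrices, and the resulting bound cannot be enlarged.
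\end{abstract}

\section{Introduction}

Magneto-encephalography (MEG) asks for a current density with far more unknowns than there are measurements. Two pieces of prior knowledge help: the density has few significant wavelet coefficients, and its divergence vanishes. This led Loris and Verhoeven \cite{LV} to the problem
\begin{equation}
\min_{Bx=b}\ \mathcal F(x),\qquad \mathcal F(x)=\|Kx-y\|^2+2\lambda\|Ax\|_1,
\label{problem}
\end{equation}
and to an algorithm for it that inverts no matrix and has one parameter $\alpha$. Their main result \cite[Theorem~2]{LV} says that the iterates converge to a solution of the variational equations of (\ref{problem}), and thereby to a minimizer, whenever the constraint is feasible and
\begin{equation}
\alpha>\tfrac12,\qquad \|AA^T\|<1,\qquad \|\tfrac12K^TK+B^TB\|<1.
\label{oldcond}
\end{equation}

The proof in \cite{LV} passes through a saddle function, an inequality at arbitrary test points with seventeen terms on its right hand side, an estimate of the saddle gap, and a summation over the iterations. In this paper we prove the theorem without any of these. The calculation stays small because the data misfit and the constraint are treated together. We combine $K$ and $B$ into two positive semidefinite matrices $Q$ and $R$, which act on the difference and on the sum of consecutive errors. Each of the three hypotheses then gives the sign of one quadratic term. The argument needs only
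\begin{equation}
\alpha>\tfrac12,\qquad \|AA^T\|<1,\qquad
\big\|\tfrac12K^TK+\big(\tfrac12+\tfrac1{4\alpha}\big)B^TB\big\|<1,
\label{cond}
\end{equation}
which follows from (\ref{oldcond}) because $\frac12+\frac1{4\alpha}<1$.

The other proofs known to us apply to special cases. Without the constraint, the algorithm is that of \cite{LV11}. It was analyzed by means of nonexpansive maps in \cite{CHZ}, and as a forward-backward method in a modified metric in \cite{CCPV} and \cite[Section~3]{CKCH}. For $A=\id$ it is a linearized augmented Lagrangian method, of the kind studied in \cite{ZBO,CLST}. If in addition $K=0$, the constant $\frac12+\frac1{4\alpha}$ and its optimality are due to He, Ma and Yuan \cite{HMY}. Banert, Upadhyaya and Giselsson \cite{BUG} obtained the same constant for the more general Chambolle--Pock method, using a Lyapunov function of two consecutive iterates.

Several ingredients of our proof are borrowed. From \cite{LV} we keep the plan of showing that a weighted distance to a solution decreases, and the weights on the two dual variables. The weight on $x$ is different. Subtracting two steps of an algorithm, instead of comparing function values, is standard in fixed-point analyses such as \cite{CHZ,CKCH}. The pair $Q,R$ is modelled on the classical positivity conditions for matrix splittings \cite{Keller}, and extends to $B$ the use that \cite{LV} makes of the parallelogram law for $K$. The closing compactness argument, which we give in full, is the one for paracontractions \cite{EKN}.

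All spaces are real and finite-dimensional, and $\lambda\ge0$. We write $\mathbb P_\lambda$ for the projection that clips each component of a vector to $[-\lambda,\lambda]$. Clipping is nondecreasing and $1$-Lipschitz, so
\begin{equation}
\|\mathbb P_\lambda(p)-\mathbb P_\lambda(q)\|^2\le
\langle \mathbb P_\lambda(p)-\mathbb P_\lambda(q),\,p-q\rangle.
\label{firm}
\end{equation}
For a symmetric positive semidefinite matrix $M$ we set $\|p\|_M^2=\langle p,Mp\rangle$. Expanding $\|p\pm q\|_M^2$ gives
\begin{equation}
2\langle p,M(p\pm q)\rangle=\|p\|_M^2-\|q\|_M^2+\|p\pm q\|_M^2.
\label{cosine}
\end{equation}

\section{Description of the algorithm}

The variational equations of problem (\ref{problem}) are
\begin{equation}
K^T(Kx-y)+A^Tw-B^Tv=0,\qquad w=\mathbb P_\lambda(w+Ax),\qquad Bx=b.
\label{vareq}
\end{equation}
The middle one says that $|w_i|\le\lambda$ for all $i$, with $w_i=\lambda\operatorname{sgn}(Ax)_i$ when $(Ax)_i\ne0$. Equivalently, $w$ is a subgradient of $\lambda\|\cdot\|_1$ at $Ax$.

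The algorithm of \cite{LV} is $z^{n+1}=Tz^n$, where the continuous map $T$ sends $z=(x,w,v)$ to the point $(x^+,w^+,v^+)$ given by
\begin{equation}
\left\{
\begin{array}{lcl}
\bar v&=&v-(Bx-b)\\
\bar x&=&x+K^T(y-Kx)+B^T\bar v-A^Tw\\
w^+&=&\mathbb P_\lambda(w+A\bar x)\\
x^+&=&x+K^T(y-Kx)+B^T\bar v-A^Tw^+\\
v^+&=&v-\frac1\alpha(Bx^+-b).
\end{array}
\right.
\label{alg}
\end{equation}
The fixed points of $T$ are exactly the solutions of (\ref{vareq}). Indeed, either property gives $\bar v=v$ and $\bar x=x$, and the last three lines of (\ref{alg}) with $(x^+,w^+,v^+)=(x,w,v)$ are then the equations (\ref{vareq}).

\section{Proof of convergence}

Assume (\ref{cond}) and set
\begin{align*}
Q&=\id-\tfrac12K^TK-\big(\tfrac12+\tfrac1{4\alpha}\big)B^TB,\\
R&=\tfrac12K^TK+\big(\tfrac12-\tfrac1{4\alpha}\big)B^TB,\\
V&=\id-AA^T.
\end{align*}
The two norm bounds make $Q$ and $V$ positive definite. Since $\alpha>\frac12$, the matrix $R$ is positive semidefinite, and $\|x\|_R=0$ implies $Bx=0$. We have chosen $Q$ and $R$ so that
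\begin{equation}
Q-R=\id-K^TK-B^TB,\qquad Q+R=\id-\tfrac1{2\alpha}B^TB.
\label{QR}
\end{equation}
Distances will be measured in the norm
\[
\|(x,w,v)\|_*^2=\|x\|_{Q+R}^2+\|w\|_V^2+\alpha\|v\|^2.
\]

\begin{lemma}\label{step}
If (\ref{cond}) holds and $T\hat z=\hat z$, then $\|Tz-\hat z\|_*\le\|z-\hat z\|_*$ for all $z$, with equality only if $Tz=z$.
\end{lemma}

\begin{proof}
Carry out (\ref{alg}) once from $z$ and once from $\hat z$, and subtract. Within this proof each variable of (\ref{alg}) denotes the difference of its two values, so that $(x,w,v)=z-\hat z$ and $(x^+,w^+,v^+)=Tz-\hat z$. The data $y$ and $b$ cancel. By (\ref{QR}) and (\ref{firm}),
\begin{align*}
x^+&=(Q-R)x+B^Tv-A^Tw^+,\\
\|w^+\|^2&\le\langle w^+,w+A\bar x\rangle,\qquad\text{where }\bar x=x^++A^T(w^+-w),\\
v^+&=v-\tfrac1\alpha Bx^+.
\end{align*}
Take the inner product of the first line with $x^+$, substitute $\bar x$ in the second, and square the third:
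\begin{align*}
2\|x^+\|^2-2\langle x^+,(Q-R)x\rangle&=2\langle v,Bx^+\rangle-2\langle w^+,Ax^+\rangle,\\
2\langle w^+,V(w^+-w)\rangle&\le2\langle w^+,Ax^+\rangle,\\
\alpha\|v^+\|^2-\alpha\|v\|^2-\tfrac1\alpha\|Bx^+\|^2&=-2\langle v,Bx^+\rangle.
\end{align*}
The right hand sides add up to zero. On the left, (\ref{QR}) turns $2\|x^+\|^2-\frac1\alpha\|Bx^+\|^2$ into $2\langle x^+,(Q+R)x^+\rangle$. The sum is therefore
\begin{multline*}
2\langle x^+,Q(x^+-x)\rangle+2\langle x^+,R(x^++x)\rangle+2\langle w^+,V(w^+-w)\rangle\\
+\alpha\|v^+\|^2-\alpha\|v\|^2\le0,
\end{multline*}
which by (\ref{cosine}) is the same as
\begin{equation}
\|Tz-\hat z\|_*^2+\|x^+-x\|_Q^2+\|x^++x\|_R^2+\|w^+-w\|_V^2\le\|z-\hat z\|_*^2.
\label{key}
\end{equation}
If the two distances are equal, the other three terms vanish. Then $x^+=x$, $w^+=w$ and $\|2x^+\|_R=0$. The last relation gives $Bx^+=0$, so $v^+=v$ as well.
\end{proof}

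To apply the lemma we need a fixed point. Its existence is used without proof in \cite{LV}. We derive it from the multiplier rule of convex analysis \cite[Theorems 23.8 and 23.9]{Rock}: if $g$ and $h$ are finite convex functions and $x$ minimizes $g(x)+h(Ax)$ subject to $Bx=b$, then $B^Tv\in\partial g(x)+A^T\partial h(Ax)$ for some $v$.

\begin{theorem}\label{exist}
If $Bx=b$ has a solution, then so do the equations (\ref{vareq}). For every solution $(x,w,v)$ of (\ref{vareq}), the point $x$ solves problem (\ref{problem}).
\end{theorem}

\begin{proof}
The function $\|p-y\|^2+2\|q\|_1$ of $(p,q)$ is continuous and coercive, so it attains its minimum on the non-empty affine space $\{(Kx,\lambda Ax):Bx=b\}$. Thus (\ref{problem}) has a minimizer, and the multiplier rule for $\mathcal F/2$ gives (\ref{vareq}). Conversely, (\ref{vareq}) makes $2B^Tv$ a subgradient of $\mathcal F$ at $x$. Hence $\mathcal F(x')\ge\mathcal F(x)+2\langle v,Bx'-Bx\rangle=\mathcal F(x)$ whenever $Bx'=b$.
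\end{proof}

\begin{theorem}\label{main}
Suppose that $Bx=b$ has a solution and that (\ref{oldcond}), or merely (\ref{cond}), holds. Then, from any starting point, the iterates $z^n=(x^n,w^n,v^n)$ of (\ref{alg}) converge to a solution $z^\dagger=(x^\dagger,w^\dagger,v^\dagger)$ of the variational equations (\ref{vareq}), and $x^\dagger$ solves problem (\ref{problem}).
\end{theorem}

\begin{proof}
By Theorem~\ref{exist}, $T$ has a fixed point $\hat z$. By Lemma~\ref{step}, $\|z^n-\hat z\|_*$ is nonincreasing, with some limit $d$. The iterates are thus bounded, and a subsequence $z^{n_j}$ tends to a point $z^\dagger$. By continuity $z^{n_j+1}\to Tz^\dagger$. So $z^\dagger$ and $Tz^\dagger$ both lie at distance $d$ from $\hat z$, and the equality case of Lemma~\ref{step} gives $Tz^\dagger=z^\dagger$.

Now apply the lemma with $z^\dagger$ in place of $\hat z$. The sequence $\|z^n-z^\dagger\|_*$ is nonincreasing and has a subsequence tending to zero, so $z^n\to z^\dagger$. As a fixed point, $z^\dagger$ solves (\ref{vareq}), and $x^\dagger$ is a minimizer by Theorem~\ref{exist}.
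\end{proof}

\section{Discussion}

The proof above does not depend on the following remarks.

\begin{itemize}

\item
Inequality (\ref{key}) differs from the descent inequality of \cite{LV}. There the weight on $x$ is $\id-B^TB$, which can be indefinite under (\ref{cond}). The weight $\id-\frac1{2\alpha}B^TB$ subtracts only the term that arises from squaring the update of $v$.

\item
The last bound in (\ref{cond}) cannot be enlarged, whatever the matrices. Suppose that this norm exceeds $1$, so that $Q$ has a negative eigenvalue, and put $G=Q-R$. The symmetric matrix
\[
t\,\id+G-\tfrac{t}{\alpha(1+t)}B^TB
\]
equals $2Q$ at $t=1$ and is positive definite for large $t$. It therefore has a null vector $\xi\ne0$ for some $t>1$. Then $\big(\xi,-\frac{t}{\alpha(1+t)}B\xi\big)$ is an eigenvector, with eigenvalue $-t$, of the linear map
\[
L(x,v)=\big(Gx+B^Tv,\ v-\tfrac1\alpha B(Gx+B^Tv)\big).
\]
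Since $\|w^{n+1}\|_\infty\le\lambda$, we have $\|(x^{n+1},v^{n+1})-L(x^n,v^n)\|\le C$, with $C$ independent of $n$ and of the starting point. Let $\ell$ be a unit vector with $L^T\ell=-t\ell$, and let $a_n=|\langle\ell,(x^n,v^n)\rangle|$. Then $a_{n+1}\ge ta_n-C$, and the iterates are unbounded as soon as $a_0>C/(t-1)$.

\item
The MEG computations of \cite{LV} use $A=\id$, which lies on the boundary of (\ref{oldcond}). Theorem~\ref{main} remains true for $\|AA^T\|=1$. In that case $\|z\|_*$ is a norm only of the triple $(x,Vw,v)$. However, $Tz$ is a continuous function of this triple, because $w+A\bar x$ depends on $w$ only through $Vw$. Inequality (\ref{key}) still holds, so $z^{n+1}=Tz^n$ is bounded. For a cluster point $z'$, the equality case now gives $\|Tz'-z'\|_*=0$. Hence $z^\dagger=Tz'$ is both a fixed point and a cluster point. As before $\|z^n-z^\dagger\|_*\to0$, and so $z^{n+1}=Tz^n\to Tz^\dagger=z^\dagger$.

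\item
Lemma~\ref{step} uses no property of $\mathbb P_\lambda$ other than (\ref{firm}), which every proximity operator satisfies. As in \cite{LV}, one may thus replace $\lambda\|\cdot\|_1$ by a proper lower semicontinuous convex function $H$, and $\mathbb P_\lambda$ by $\mathrm{prox}_{H^*}$. The middle equation of (\ref{vareq}) becomes $w\in\partial H(Ax)$, and the iteration converges to a minimizer provided that (\ref{vareq}) has a solution. When $H$ is a norm, such as the joint sparsity penalty of \cite{LV}, the proof of Theorem~\ref{exist} supplies that solution.

\end{itemize}

\end{document}
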